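# The Exact Rate of Benign Underfitting in Stochastic Gradient Descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** One-pass stochastic gradient descent (SGD) learns convex Lipschitz problems at the rate $O(1/\sqrt n)$, yet Koren, Livni, Mansour and Sherman showed that its training error and generalization gap can be $\Omega(1)$. Their example has exponential dimension, which later work reduced to $O(n\log n)$. We determine the size of this effect in every dimension $d$. For the standard step size, the worst-case training error and generalization gap of averaged SGD are both
$$\Theta\Big(\min\Big\{1,\ \frac1{\sqrt n}+\frac{d}{n\log(2+d/\sqrt n)}\Big\}\Big).$$
Thus underfitting begins at $d\approx\sqrt n$, and reaches constant size only at $d\approx n\log n$. We also determine the training error for every other step size $\eta$. Finally, the phenomenon already occurs for $(2+\delta)/\eta$-smooth losses, for any fixed $\delta>0$, whereas it is known to be impossible for $2/\eta$-smooth losses.

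## 1 Introduction

The usual way to prove that an algorithm learns is to show that it fits the training set and that its training and test errors are close. Koren et al. (2022) showed that neither statement need hold for one-pass SGD in stochastic convex optimization (SCO). With $n$ examples and step size $\eta=1/\sqrt n$, SGD has optimal excess population risk, but its training error and generalization gap may both be constant. They called this *benign underfitting*.

Their construction has dimension $2^{\Theta(n\log n)}$, and they left the optimal dependence on the dimension open. Schliserman et al. (2024) reduced the dimension to $O(n^2)$, using a differentiable loss. The strongest result known to us is due to Vansover-Hager et al. (2025), who obtain training error $\Omega(\min\{1,\eta\sqrt n\})$ in dimension $O(n\log n)$. In the other direction, uniform convergence bounds the gap by $O(\sqrt{d/n})$. These results leave open whether linear dimension suffices for a constant gap, and how much SGD can underfit in lower dimensions.

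We answer both questions by proving matching lower and upper bounds. For $\eta=1/\sqrt n$, the worst-case training error is of larger order than the population guarantee exactly when $d\gg\sqrt n$. Benign underfitting therefore does not require overparameterization. At $d=n$ the training error is $\Theta(1/\log n)$, so the logarithm in the dimension used by Vansover-Hager et al. is necessary.

**Smooth losses.** SGD is stable on $2/\eta$-smooth convex losses (Hardt et al., 2016), and the earlier lower bounds are built from non-smooth functions or slight smoothings of them. Our losses are $(2+\delta)/\eta$-smooth. For $\eta=1/\sqrt n$ and $d\ge n\log n$, we show that the worst-case gap over this class is $\Theta(\sqrt\delta)$ whenever $(\log n)/n\lesssim\delta\le1$.

**Our techniques.** For the lower bound, SGD must travel a distance $\eta\sqrt n$ in one of $e^{\Omega(d)}$ directions chosen by the data, even when $d\ll n$. We use copies of a smooth convex function of two variables. SGD stays at its minimizer if undisturbed. After a tiny perturbation it oscillates in one variable, which causes a steady drift in the other. The drift withstands later examples that push against it, and this is what yields the exact logarithm.

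For the upper bound, we show that SGD stays close to deterministic gradient descent on the population risk, both in norm and in Bregman divergence. A chaining argument with Poisson-type tails converts these two estimates into a bound on the generalization gap.

### 1.1 Summary of main contributions

- **A lower bound in every dimension.** In Section 3 we extend benign underfitting down to dimension $\sqrt n$, with smooth losses and any suffix average.
- **A matching upper bound.** In Section 4 we determine the worst-case training error of averaged SGD, up to absolute constants, for all $n$, $d$ and $\eta$. The same method shows that *any* learner with a polynomial rate needs $d=\Omega(n\log n)$ to have a constant gap.
- **The smoothness threshold.** In Section 5 we show that our dependence on the smoothness is optimal in high dimension.

### 1.2 Additional related work

**Dimension dependence in SCO.** Uniform convergence fails in high-dimensional SCO (Shalev-Shwartz et al., 2010), and Feldman (2016) used codes to show that linear dimension suffices for this. Our penalty term is a smoothed variant of his. Carmon et al. (2024) proved that empirical risk minimizers have excess risk $\widetilde O(d/n+1/\sqrt n)$. We borrow their decomposition of the loss into a linear part and a nonnegative Bregman part; as a by-product we remove the logarithm from their bound. Amir et al. (2021), Livni (2024) and Burla and Livni (2026) prove *overfitting* lower bounds for full-batch gradient descent, and Livni's bound covers sublinear dimension. Comparison with the population trajectory was used for gradient descent by Amir et al. (2022).

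**Storing the sample in the iterate.** This device appears in Koren et al. (2022). Schliserman et al. (2024) and Livni (2024) decode the stored sample into a codeword, the latter with the help of a small strongly convex term. Waiting through a prefix of the sample and then moving toward a direction penalized by that prefix is the strategy of Vansover-Hager et al. (2025). We use all of these ideas, with a different mechanism for moving the iterate.

**Stability and its edge.** Bassily et al. (2020) determined the uniform stability of SGD on non-smooth losses. Oscillation at curvature $2/\eta$, and the drift toward flatter regions that it causes, are familiar from neural network training (Cohen et al., 2021; Damian et al., 2023). Our two-variable function is a convex instance of this effect.

## 2 Preliminaries

Let $W$ be the Euclidean unit ball in $\mathbb R^d$. An *instance* consists of a distribution $\mathcal Z$, a loss $f(w;z)$ that is convex and $1$-Lipschitz in $w$, and a measurable oracle $g(w;z)\in\partial f(w;z)$ with $\|g\|\le1$. The loss is *$B$-smooth* if each $f(\cdot;z)$ is convex on $\mathbb R^d$ with a $B$-Lipschitz gradient. For $S=(z_1,\dots,z_n)\sim\mathcal Z^n$, let
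$$F(w)=\mathbb E_z f(w;z),\qquad \widehat F(w)=\frac1n\sum_{i=1}^n f(w;z_i),$$
with minimizers $w^\star$ and $w^\star_S$ over $W$. One-pass SGD and its suffix averages are
$$w_1=0,\qquad w_{t+1}=\Pi_W\big(w_t-\eta g(w_t;z_t)\big),\qquad \widehat w=\frac1{n+2-\tau}\sum_{t=\tau}^{n+1}w_t,$$
where $1\le\tau\le n+1$. The suffix is *long* if $\tau\le n/2+1$. The *training error* is $\mathbb E[\widehat F(\widehat w)-\widehat F(w_S^\star)]$, and the *generalization gap* is $|\mathbb E[\widehat F(\widehat w)-F(\widehat w)]|$. Both are at most $2$.

All implied constants are absolute. For $0<\delta\le1$, define
$$d_\delta=\max\{\sqrt{\delta n},\ \eta\delta n\},\qquad U_\delta=\min\{1,\eta\sqrt{\delta n}\}\cdot\min\Big\{1,\ \frac{d}{n\log(2+d/d_\delta)}\Big\}.$$

We use two known facts. If $x_{t+1}=\Pi_W(x_t-\eta g_t)$ with $\|g_t\|\le1$, then for every $y\in W$ (Zinkevich, 2003),
$$\sum_{t=1}^N\langle g_t,x_t-y\rangle\le\frac{\|x_1-y\|^2}{2\eta}+\frac{\eta N}2.\tag{1}$$
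Also, every instance satisfies (Koren et al., 2022, Lemma 1)
$$0\le F(w^\star)-\mathbb E\widehat F(w^\star_S)=O(1/\sqrt n).\tag{2}$$

## 3 A lower bound in every dimension

**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $\eta,\delta\in(0,1]$, $\delta n\ge C\log(2n)$ and $d\ge d_\delta$. There is an instance in $\mathbb R^d$ with a $(2+\delta)/\eta$-smooth loss such that, for each suffix average $\widehat w$,*

1. *$\widehat F(\widehat w)-\widehat F(w_S^\star)=\Omega(U_\delta)$;*
2. *$\widehat F(\widehat w)-F(\widehat w)=\Omega(U_\delta)$.*

*These bounds hold with probability at least $4/5$, and also in expectation.*

For $\delta=1$ and $d\ge n\log n$, the bound is $\Omega(\min\{1,\eta\sqrt n\})$. This recovers the rate of Vansover-Hager et al. (2025) with a $3/\eta$-smooth loss. The full proof is in Appendix A; here is an outline for $\delta=1$ and $\eta=1/\sqrt n$.

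*Proof sketch.* An example is either blank or a pair $(i,\ell)\in[k]\times[L]$, and each pair has probability $1/(nL)$. The pair *matches* a word $A\in[L]^k$ if $A(i)=\ell$. A fresh example matches a fixed word with probability $q=k/(nL)$. After seeing a quarter of the sample, however, one can choose $A$ to match $\Omega(k)$ training examples.

We assign nearly orthogonal unit vectors $u_A$ to the words, which takes dimension $O(k\log L)$. Each example penalizes the directions of the words it matches. SGD records the first quarter of the sample in a few coordinates, and then receives a tiny perturbation that starts an oscillation on the support of $u_A$. The oscillation moves the iterate along $u_A$ by $\Theta(1/n)$ per step.

Later matching examples push back by $O(q\eta)$ per step on average. The drift prevails when $q\lesssim1/\sqrt n$, which holds for $L\asymp1+d/\sqrt n$. We can then afford $k\asymp\min\{n,d/\log(2+d/\sqrt n)\}$. The penalty at the output is $\Omega(k/n)$ on the training set and only $O(k/(nL))$ on the population. ∎

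## 4 A matching upper bound

The next theorem shows that no instance, smooth or not, improves on Theorem 1.

**Theorem 2.** *For all $n,d\ge1$, all $\eta>0$ and every long suffix, the supremum of the training error over instances in $\mathbb R^d$ is*
$$\Theta\Big(\min\Big\{1,\ \eta+\frac1{\eta n}+U_1\Big\}\Big).$$

The quantity $\eta+1/(\eta n)$ is the classical bound on the excess population risk, so $U_1$ is the additional cost of underfitting. For the proof, write
$$G(x)=\mathbb E_zg(x;z),\qquad D(w,x)=F(w)-F(x)-\langle G(x),w-x\rangle\ge0,$$
and let $\psi(\lambda)=e^\lambda-1-\lambda$. The following lemma is proved in Appendix B.

**Lemma 1.** *Fix $x\in W$ and $R>0$. Let $w\in W$ be a random point, depending arbitrarily on $S$, with $\mathbb E\|w-x\|^2\le R^2$. For an absolute constant $C_1$ and every $\lambda>0$,*
$$\big|\mathbb E[\widehat F(w)-F(w)]\big|\le\min\Big\{2R,\ \frac R{\sqrt n}+\frac{C_1}\lambda\Big(\frac{Rd}n+\psi(\lambda)\,\mathbb ED(w,x)\Big)\Big\}.$$

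*Proof of Theorem 2.* For the analysis, run one more step on an independent example $z_{n+1}$. Let $\operatorname{avg}$ denote the average over the suffix, which has at least $n/2+1$ terms. Each $w_t$ is independent of $z_t$, and excess risks are nonnegative, so (1) gives
$$\operatorname{avg}\,\mathbb E[F(w_t)-F(w^\star)]\le\eta+\frac1{\eta n}.\tag{3}$$

Define the deterministic sequence $x_1=0$, $x_{t+1}=\Pi_W(x_t-\eta G(x_t))$. Projection is nonexpansive, and $\langle G(w)-G(x),w-x\rangle=D(w,x)+D(x,w)$. Hence
$$\mathbb E\|w_{t+1}-x_{t+1}\|^2\le\mathbb E\|w_t-x_t\|^2-2\eta\,\mathbb ED(w_t,x_t)+4\eta^2.$$
Put $R=2\min\{1,\eta\sqrt n\}$. Summing, and using that $W$ has diameter $2$, we obtain
$$\mathbb E\|w_t-x_t\|^2\le R^2\quad(t\le n+1),\qquad \operatorname{avg}\,\mathbb ED(w_t,x_t)\le4\eta.$$

Apply Lemma 1 to each pair $(w_t,x_t)$ with $\lambda=\log(2+d/d_1)$. Since $Rd_1=2\eta n$, we have $4\eta\psi(\lambda)\le8\eta+2Rd/n$. Also $R/\sqrt n\le2\eta$. Therefore
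$$\operatorname{avg}\,\mathbb E[\widehat F(w_t)-F(w_t)]=O(\eta+U_1).$$
By convexity, $\widehat F(\widehat w)\le\operatorname{avg}\widehat F(w_t)$. Adding (2) and (3) proves the upper bound.

For the lower bound, Lemma 4 in Appendix C gives $\Omega(\min\{1,\eta+1/(\eta n)\})$. Theorem 1 with $\delta=1$ gives $\Omega(U_1)$, unless $\eta>1$, or $n$ is below an absolute constant, or $d<d_1$. In each of these cases $U_1=O(\eta+1/(\eta n))$, so the first bound suffices. ∎

### 4.1 Other learning rules

Lemma 1 also limits the underfitting of any rule that learns.

**Theorem 3.** *If a learning rule has output $w\in W$ with $\mathbb EF(w)-F(w^\star)\le\varepsilon$, where $\varepsilon>0$, then its training error and generalization gap are*
$$O\Big(\varepsilon+\frac1{\sqrt n}+\frac d{n\log(2+d/(\varepsilon n))}\Big).$$
*Moreover, every empirical risk minimizer has expected excess population risk $O(d/n+1/\sqrt n)$.*

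*Proof.* Let $x_1=0,\dots,x_N$ be the iterates of projected descent along $G$ with step size $1/\sqrt N$. By (1),
$$\frac1N\sum_{t=1}^ND(w,x_t)\le F(w)-F(w^\star)+\frac1{\sqrt N}.$$
Apply Lemma 1 at each $x_t$ with $R=2$, average, and let $N\to\infty$. This gives
$$\big|\mathbb E[\widehat F(w)-F(w)]\big|\le\frac2{\sqrt n}+\frac{C_1}\lambda\Big(\frac{2d}n+\psi(\lambda)\,\mathbb E[F(w)-F(w^\star)]\Big).$$
The choice $\lambda=\log(2+d/(\varepsilon n))$ bounds the gap, and (2) then bounds the training error.

For an empirical risk minimizer, the expected excess risk is at most the left-hand side. Choose a constant $\lambda$ with $C_1\psi(\lambda)/\lambda\le1/2$ and rearrange. ∎

In particular, if $\varepsilon\le n^{-c}$ for a fixed $c>0$ and $d=o(n\log n)$, then the gap tends to zero.

### 4.2 The standard step size

**Corollary 1.** *Let $\eta=1/\sqrt n$. For every long suffix, the worst-case training error and the worst-case generalization gap are both*
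$$\Theta\Big(\min\Big\{1,\ \frac1{\sqrt n}+\frac d{n\log(2+d/\sqrt n)}\Big\}\Big).$$
*If $d\ge\sqrt n\log^2(2n)$, this holds for every suffix, including the last iterate.*

*Proof.* The lower bounds follow from Theorem 1 and Lemma 4. For long suffixes, Theorem 2 bounds the training error. By (2), $\mathbb E[\widehat F(\widehat w)-F(\widehat w)]$ is at most the training error. By (2) and (3), it is at least $-O(1/\sqrt n)$.

For the last claim, put $x=d/\sqrt n\ge\log^2(2n)$. By Lemma 5, Theorem 3 applies with $\varepsilon=c\sqrt{x/n}$ for an absolute constant $c$. Its bound is
$$O\Big(\frac1{\sqrt n}\Big(1+\sqrt x+\frac x{\log(2+\sqrt x/c)}\Big)\Big)=O\Big(\frac1{\sqrt n}\Big(1+\frac x{\log(2+x)}\Big)\Big).\qquad∎$$

For other step sizes, Theorem 2 characterizes the training error of long suffixes. We do not claim a full characterization of the gap, or of short suffixes, in that generality.

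## 5 The smoothness threshold

In high dimension, the dependence on $\delta$ in Theorem 1 is exact. The upper bound below combines the stability arguments of Hardt et al. (2016) and Bassily et al. (2020).

**Theorem 4.** *For $\delta\ge0$ and any $(2+\delta)/\eta$-smooth loss, every suffix average has generalization gap at most $\eta\sqrt{4+2\delta n}$. Consequently, if $\eta\le1$, $d\ge n\log n$ and $C\log(2n)/n\le\delta\le1$, the worst-case gap over such losses is $\Theta(\min\{1,\eta\sqrt{\delta n}\})$.*

*Proof.* Replace $z_i$ by an independent copy, and let $w'_t$ be the resulting iterates. Then $\|w_{i+1}-w'_{i+1}\|\le2\eta$. For $t>i$, put $\Gamma_t=\nabla f(w_t;z_t)-\nabla f(w'_t;z_t)$. Co-coercivity of the gradient gives $\langle\Gamma_t,w_t-w_t'\rangle\ge\eta\|\Gamma_t\|^2/(2+\delta)$, so
$$\|w_{t+1}-w'_{t+1}\|^2\le\|w_t-w'_t\|^2+\frac{\delta\eta^2}{2+\delta}\|\Gamma_t\|^2\le\|w_t-w'_t\|^2+2\delta\eta^2.$$
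Thus $\|\widehat w-\widehat w'\|\le\eta\sqrt{4+2\delta n}$. Since $\mathbb EF(\widehat w)=\mathbb Ef(\widehat w';z_i)$, averaging over $i$ proves the first claim. The second follows from Theorem 1. ∎

## A Proof of Theorem 1

We construct a convex $(2+\delta)$-smooth loss $h$ and analyze unprojected SGD on it with step size $1$. At the end we rescale.

### A.1 The construction

**Parameters.** Set $t_0=\lfloor n/4\rfloor$, $\beta=2+\delta/2$, and
$$\rho=\min\Big\{\sqrt{\frac{\delta n}{640}},\ \frac{32}\eta\Big\},\qquad\theta=\frac\delta{80\rho},\qquad\kappa=\frac\theta\rho,\qquad L=\Big\lceil2\cdot10^6\Big(1+\frac{\min\{d,n\}}{d_\delta}\Big)\Big\rceil.$$
Let $k\le n$ be the largest integer for which $m=\lceil8192\,k\log L\rceil$ and $M=128m$ satisfy $2M+k+1\le d$.

We have $\log L=O(\log(2+d/d_\delta))$. Since $d\ge d_\delta$, we also have $d/\log(2+d/d_\delta)\ge\sqrt{\delta n}/\log3$. So, for $C$ large enough, $\rho\ge32$, $k\ge16000$, and
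$$\eta\rho k/n=\Omega(U_\delta).\tag{4}$$
The definitions give $\theta n\ge d_\delta/2560$ and $k\le\min\{d,n\}$. Writing $q=k/(nL)$, we obtain
$$q\le\theta/480,\qquad 8/n\le\kappa\le\delta/64.\tag{5}$$
Finally, set $\gamma=1/(2n^2L)$, $\mu=\gamma/8$ and $\sigma=\mu\gamma^2/C_0$, where $C_0\ge1$ is an absolute constant fixed below. Then $\mu\le\delta/16$. Since $L=O(n)$, we have $\log(1/\sigma)=O(\log(2n))$.

**Distribution and code.** Each pair $(i,\ell)\in[k]\times[L]$ has probability $1/(nL)$. The remaining mass goes to a blank example $\bot$. A pair $(i,\ell)$ matches $A\in[L]^k$ if $A(i)=\ell$, and $\bot$ matches nothing. Every word is matched with probability $q$.

By Hoeffding's inequality, a uniform string in $[128]^m$ agrees with a fixed string in more than $m/64$ positions with probability at most $e^{-m/8192}$. A maximal family with pairwise agreement at most $m/64$ therefore has at least $e^{m/8192}\ge L^k$ members. Encoding each symbol by an indicator vector gives unit vectors
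$$u_A\in\{0,1/\sqrt m\}^M\quad(A\in[L]^k),\qquad\langle u_A,u_B\rangle\le1/64\quad(A\ne B).$$
We write $w=(r,y,s)\in\mathbb R^M\times\mathbb R^M\times\mathbb R^{k+1}$ and ignore any remaining coordinates.

**The penalty.** Let $H(x)=x^2/2$ on $[0,1]$ and $H(x)=x-1/2$ for $x\ge1$. Define
$$K_z=\{r:\langle u_B,r\rangle\le\rho/64\text{ for all }B\text{ matched by }z\},\qquad\nu(r;z)=H(\operatorname{dist}(r,K_z)).$$
This is the Moreau envelope of the distance to a convex set, so it is convex, $1$-Lipschitz and $1$-smooth.

Let $0\le a\le\rho$. If $z$ does not match $A$, then $au_A\in K_z$. If it does, the projection of $au_A$ onto $K_z$ is $\min\{a,\rho/64\}u_A$, because this point lies in $K_z$ and is the projection onto a halfspace containing $K_z$. Hence
$$\begin{aligned}\nu(au_A;z)&=\mathbf 1\{z\text{ matches }A\}\,H\big((a-\rho/64)_+\big),\\ \nabla\nu(au_A;z)&=\mathbf 1\{z\text{ matches }A\}\min\{1,(a-\rho/64)_+\}\,u_A.\end{aligned}\tag{6}$$

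**The oscillator.** Define
$$\phi(a,b)=\max_{(p,v):\ \theta v^2\le p\le\theta}\Big\{-pa+vb-\frac{p^2}2-\frac{v^2}{2\beta}\Big\},\qquad\Phi(r,y)=\frac1m\sum_{j=1}^M\phi\big(\sqrt m\,r(j),\sqrt m\,y(j)\big).$$
The function $\phi$ is convex and nonnegative, and $\phi(0,0)=0$. Its gradient is $(-p,v)$ at the unique maximizer. Moreover,
$$\frac{a^2}2+\frac{\beta b^2}2-\phi(a,b)=\min_{\theta v^2\le p\le\theta}\Big\{\frac{(a+p)^2}2+\frac{(\beta b-v)^2}{2\beta}\Big\}$$
is convex, being a partial minimum of a jointly convex function. So $\frac12\|r\|^2+\frac\beta2\|y\|^2-\Phi$ is convex too.

**The memory and trigger.** Index the coordinates of $s$ by $0,\dots,k$. Put $c_\bot=e_0$ and $c_{(i,\ell)}=e_0+\ell e_i$, so that $\gamma\|c_z\|\le n^{-2}$. For $N\in\mathbb Z^{k+1}$, let $A_N\in[L]^k$ be the word with $A_N(i)\equiv N(i)\pmod L$.

Fix a $C^\infty$ function $\omega_0:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,1/16]$ and $0$ on $[1/9,\infty)$. Write $\omega(x)=\omega_0(\|x\|^2)$. In any dimension, the gradient and Hessian of $\omega$ have operator norm $O(1)$. Define
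$$T(y,s)=\frac\mu2\big(\|y\|^2+\|s\|^2\big)-\sigma\sum_{N\in\mathbb Z^{k+1}:\ N(0)=t_0}\omega(s/\gamma-N)\,\omega(y)\,\langle y,u_{A_N}\rangle.$$
The summands have separated supports, and each has Hessian of operator norm at most $C_0/\gamma^2$ for an absolute constant $C_0$. This fixes $C_0$ and gives $0\preceq\nabla^2T\preceq2\mu I$. Near the origin the sum vanishes, so convexity gives $T\ge T(0)=0$.

**The loss.** Let
$$h(w;z)=\nu(r;z)+\Phi(r,y)+\frac\kappa2\|r\|^2+T(y,s)-\gamma\langle c_z,s\rangle.$$
It is convex, and $h(0;z)=0$. Since $2+\kappa\le2+\delta$ and $\beta+2\mu\le2+\delta$, the function $\frac{2+\delta}2\|w\|^2-h$ is also convex. Thus $h$ is $(2+\delta)$-smooth.

### A.2 The trajectory

Let $w_1=0$ and $w_{t+1}=w_t-\nabla h(w_t;z_t)$. Put $N_t=\sum_{j\le t}c_{z_j}$, $A=A_{N_{t_0}}$, $u=u_A$, and $\xi_t=\mathbf 1\{z_t\text{ matches }A\}$.

**Lemma 2.** *For every sample and every $t\le n+1$, we have $w_t=(a_tu,b_tu,s_t)$ with $0\le a_t\le\rho$, $|b_t|\le2/3$ and $\|s_t\|\le1/n$. For $t\le t_0+2$ we have $a_t=0$, and for $t_0+2\le t\le n$,*
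$$a_{t+1}\ge(1-\kappa)a_t+\tfrac49\theta\cdot\mathbf 1\{t\ge n/2\}-\xi_t.\tag{7}$$

*Proof.* We first show by induction that $s_{t+1}=(1-\mu)s_t+\gamma c_{z_t}$. If this holds before time $t$, then $\|s_j\|\le1/n$ for $j\le t$, and
$$\|s_t-\gamma N_{t-1}\|\le\mu\sum_{j<t}\|s_j\|\le\gamma/8.$$
Note that $N_{t-1}(0)=t-1$. So, for $s$ near $s_t$, the sum in $T$ is zero if $t\ne t_0+1$, and equals $\omega(y)\langle y,u\rangle$ if $t=t_0+1$. In both cases it does not depend on $s$, which completes the induction.

The gradients of $\nu$ and $\Phi$ vanish at zero. Hence $r_t=y_t=0$ for $t\le t_0+1$, and $(r_{t_0+2},y_{t_0+2})=(0,\sigma u)$.

Next we compute $\nabla\phi(a,b)$ for $0\le a\le\rho$. The optimal $p$ is $\theta v^2$. The remaining objective is concave in $v\in[-1,1]$, with derivative $b-v(1/\beta+2\theta a+2\theta^2v^2)$. Its maximizer therefore satisfies
$$v=\operatorname{sign}(b)\min\{1,\Lambda|b|\},\qquad\frac1\Lambda=\frac1\beta+2\theta a+2\theta^2v^2.$$
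We have $1/\beta\le1/2-\delta/10$ and $2\theta a+2\theta^2\le4\theta\rho=\delta/20$. It follows that $2+\delta/5\le\Lambda\le5/2$.

The entries of $u$ are $0$ or $1/\sqrt m$, so $\nabla\Phi(au,bu)=(-\theta v^2u,\ vu)$. Together with (6), this shows that for $t\ge t_0+2$, as long as $0\le a_t\le\rho$, the next iterate has the claimed form with
$$\begin{aligned}a_{t+1}&=(1-\kappa)a_t+\theta v_t^2-\xi_t\min\{1,(a_t-\rho/64)_+\},\\ b_{t+1}&=(1-\mu)b_t-v_t.\end{aligned}$$
The bounds on $a_t$ persist, because
$$a_{t+1}\le(1-\kappa)\rho+\theta=\rho,\qquad a_{t+1}\ge\min\{a_t,\rho/64\}-\kappa a_t\ge0.$$
If $x=|b_t|\le2/3$, then $|b_{t+1}|=\min\{1-x,(\Lambda-1)x\}+\mu x$. Consequently,
$$\min\{1/3,(1+\delta/5)x\}\le|b_{t+1}|\le3/5+\mu\le2/3.$$
By induction, $|b_t|\ge\min\{1/3,\ \sigma(1+\delta/5)^{t-t_0-2}\}$. Recall that $\log(1/\sigma)=O(\log(2n))$ and $\delta n\ge C\log(2n)$. For $C$ large enough, we get $|b_t|\ge1/3$ for all $t\ge n/2$. Then $|v_t|\ge2/3$, which proves (7). ∎

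Fix a suffix, and let $\widehat a$ be the average of $a_t$ over it. Let $X$ count the indices $i\in[k]$ for which exactly one of $z_1,\dots,z_{t_0}$ lies in $\{i\}\times[L]$. Each such example matches $A$, so at least $X$ training examples match $A$.

**Lemma 3.** *With probability at least $4/5$, both $\widehat a\ge\rho/16$ and $X\ge k/8$.*

*Proof.* Let $P_t=\sum_{t_0+2\le j<t}(1-\kappa)^{t-1-j}\xi_j$, with suffix average $\widehat P$. Unrolling (7) gives $a_t\ge-P_t$ for all $t$. For $t\ge3n/4+1$ it gives, by (5),
$$a_t\ge\tfrac49\rho\big(1-(1-\kappa)^{n/4}\big)-P_t\ge\rho/3-P_t.$$
These are the last $\lfloor n/4\rfloor+1$ indices, so they form at least a quarter of any suffix. Thus $\widehat a\ge\rho/12-\widehat P$.

The word $A$ depends only on $z_1,\dots,z_{t_0}$, so $\mathbb E\xi_j=q$ for $j>t_0$. Hence $\mathbb E\widehat P\le q/\kappa\le\rho/480$. By Markov's inequality, $\widehat P\le\rho/48$ with probability at least $9/10$, and then $\widehat a\ge\rho/16$.

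For $X$, we have
$$\mathbb EX=k\,\frac{t_0}n\Big(1-\frac1n\Big)^{t_0-1}\ge k\cdot\frac15\cdot\frac34.$$
Resampling one example changes $X$ by at most $2$. It changes $X$ only if the old or the new example is not blank, which has probability at most $2k/n$. The Efron–Stein inequality gives $\operatorname{Var}X\le\frac12t_0\cdot4\cdot2k/n\le k$. By Chebyshev's inequality, $\Pr(X<k/8)\le1600/k\le1/10$. ∎

### A.3 Completing the proof

Let $Y=H((\widehat a-\rho/64)_+)\in[0,\rho]$. By Lemma 2 and (6),
$$h(\widehat w;z)=V+Y\cdot\mathbf 1\{z\text{ matches }A\}+\epsilon_z,$$
where $V\ge0$ does not depend on $z$, and $|\epsilon_z|\le n^{-3}$. Write $F_h$ and $\widehat F_h$ for the risks of $h$. Both $\widehat F_h(\widehat w)-F_h(\widehat w)$ and $\widehat F_h(\widehat w)-\widehat F_h(0)$ are at least
$$\frac{YX}n-\rho q-\frac2{n^3}\ \ge\ \frac{YX}n-\frac{\rho k}{1000\,n}.$$
Always $YX\ge0$. On the event of Lemma 3, $Y\ge3\rho/64-1/2\ge\rho/32$, so $YX\ge\rho k/256$. Both differences are therefore at least $\rho k/(500n)$ with probability at least $4/5$, and also in expectation.

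It remains to rescale. At the iterates and their averages, Lemma 2 gives
$$\|w\|\le\rho+2,\qquad\|\nabla h(w;z)\|\le1+(1+\theta)+\theta+4\mu+n^{-2}\le3.$$
Define
$$\tilde h(w;z)=\inf_{w'}\{h(w';z)+3\|w-w'\|\},\qquad f(w;z)=\frac\eta{1600}\,\tilde h\Big(\frac{40w}\eta;z\Big).$$
The function $\tilde h$ is convex and $3$-Lipschitz. Its conjugate is the restriction of $h^*$ to the ball of radius $3$, which is still $1/(2+\delta)$-strongly convex. So $\tilde h$ is $(2+\delta)$-smooth. At any point where $\|\nabla h\|\le3$, the function $\tilde h$ lies between $h$ and the tangent plane there, and so has the same value and gradient as $h$.

Thus $f$ is convex, $1$-Lipschitz and $(2+\delta)/\eta$-smooth. SGD on $f$ with step size $\eta$ follows the trajectory above multiplied by $\eta/40$. No projection occurs, since $\eta(\rho+2)/40<1$. The two differences are multiplied by $\eta/1600$, so by (4) they are $\Omega(U_\delta)$. Since $\widehat F(w_S^\star)\le\widehat F(0)$, the theorem follows. ∎

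## B Proof of Lemma 1

The bound $2R$ holds because $\widehat F-F$ is $2$-Lipschitz and has mean zero at $x$.

For a function $\xi$ of $z$, write $\Delta\xi=\frac1n\sum_i\xi(z_i)-\mathbb E_z\xi(z)$. For $y\in W$, let
$$D_y(z)=f(y;z)-f(x;z)-\langle g(x;z),y-x\rangle.$$
This is nonnegative and $2$-Lipschitz in $y$, with $D_x=0$ and $\mathbb E_zD_y=D(y,x)$. We have
$$\widehat F(w)-F(w)=\Delta f(x;\cdot)+\langle\Delta g(x;\cdot),w-x\rangle+\Delta D_w.$$
The first term has mean zero. The second has expected absolute value at most $R/\sqrt n$ by Cauchy–Schwarz, since $\mathbb E\|\Delta g(x;\cdot)\|^2\le1/n$. It remains to bound $\mathbb E|\Delta D_w|$.

**The chain.** For $i\ge0$, let $W_i=\{y\in W:\|y-x\|\le2^iR\}$. For $j\ge1$, cover $W_i$ by at most $(3\cdot2^j)^d\le6^{jd}$ closed balls of radius $2^{i-j}R$. In each nonempty intersection of a ball with $W_i$, choose a minimizer of $D(\cdot,x)$. This gives a map $\pi_{ij}$ on $W_i$, with at most $6^{jd}$ values, such that
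$$\|\pi_{ij}(y)-y\|\le2^{i-j+1}R,\qquad D(\pi_{ij}(y),x)\le D(y,x).$$
The constant map $\pi_{i0}\equiv x$ has the same properties.

Put $\xi_{ij}^y=D_{\pi_{ij}(y)}-D_{\pi_{i,j-1}(y)}$. As $y$ ranges over $W_i$, these functions form a class $\mathcal L_{ij}$ of size at most $e^{4jd}$. They satisfy
$$|\xi_{ij}^y|\le b_{ij}:=12\cdot2^{i-j}R,\qquad\mathbb E_z|\xi_{ij}^y|\le2D(y,x).$$
Let $I$ be the least $i\ge0$ with $w\in W_i$. Then $4^I\le1+4\|w-x\|^2/R^2$, so $\mathbb E4^I\le5$. Also $D_w=\sum_{j\ge1}\xi_{Ij}^w$, and the series converges uniformly.

**One level of the chain.** Set $\lambda_j=2^{-j/2}\lambda$. For $|t|\le1$, the power series gives $e^{\lambda_jt}\le1+\lambda_jt+\psi(\lambda_j)|t|$. By independence, each fixed $\xi\in\mathcal L_{ij}$ satisfies
$$\mathbb E\exp\Big(\frac n{b_{ij}}\big(\pm\lambda_j\Delta\xi-\psi(\lambda_j)\,\mathbb E_z|\xi|\big)\Big)\le1.$$
Define
$$X_j=\sup_{i\ge0,\ \xi\in\mathcal L_{ij}}\Big[\frac n{b_{ij}}\big(\lambda_j|\Delta\xi|-\psi(\lambda_j)\,\mathbb E_z|\xi|\big)-4jd-i\Big]_+.$$
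Bounding the supremum of the exponentials by their sum gives $\mathbb Ee^{X_j}\le1+2\sum_{i\ge0}e^{-i}\le5$. Hence $\mathbb EX_j^2\le10$. By the definition of $X_j$,
$$|\Delta\xi_{Ij}^w|\le\frac{12R\,2^{-j}}{n\lambda_j}\,2^I(4jd+I+X_j)+\frac{2\psi(\lambda_j)}{\lambda_j}D(w,x).$$

**Summing the levels.** Using $I\le2^I$ and Cauchy–Schwarz, we get $\mathbb E[2^I(4jd+I+X_j)]=O(jd)$. The power series also gives $\psi(\lambda_j)\le2^{-j}\psi(\lambda)$. Therefore
$$\mathbb E|\Delta\xi_{Ij}^w|\le\frac{O(j\,2^{-j/2})}\lambda\Big(\frac{Rd}n+\psi(\lambda)\,\mathbb ED(w,x)\Big).$$
Summing over $j\ge1$ completes the proof. ∎

## C Auxiliary lemmas

Both lemmas are standard, and we include proofs for completeness.

**Lemma 4.** *For every $n,d,\eta$ and every suffix, some instance has training error $\Omega(\min\{1,\eta+1/(\eta n)\})$. If $\eta=1/\sqrt n$, some instance has generalization gap $\Omega(1/\sqrt n)$.*

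*Proof.* We use one coordinate, so take $W=[-1,1]$.

For $f(w)=-cw$ with $c=\min\{1,1/(2\eta n)\}$, all iterates are at most $1/2$. The training error is at least $c/2$.

Next let $b=\min\{1,\eta\}$ and $f(w)=|w-a|$ with $a\in(0,b)$. The iterates alternate between $b$ and nonpositive values, and do not depend on $a$. One of the choices $a=b/4$ and $a=3b/4$ gives training error at least $b/4$.

For the gap, take $f(w;z)=zw/4$ with $z$ a uniform sign. Let $w_t^{i,\pm}$ be the iterates when $z_i$ is set to $\pm1$. Then
$$\mathbb E[F(\widehat w)-\widehat F(\widehat w)]=\frac1{8n}\sum_{i=1}^n\mathbb E\big[\widehat w^{i,-}-\widehat w^{i,+}\big].$$
The updates are monotone, so $w_t^{i,-}\ge w_t^{i,+}$. By Kolmogorov's inequality, with probability at least $3/4$ all partial sums of $(z_j)_{j\ne i}$ lie in $[-2\sqrt n,2\sqrt n]$. On this event neither run is projected, and $w_t^{i,-}-w_t^{i,+}=\frac\eta2\mathbf 1\{t>i\}$. The average of $t-1$ over any suffix is at least $n/2$, so the gap is at least $3\eta/128$. ∎

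**Lemma 5.** *For $\eta=1/\sqrt n$, every suffix average satisfies $\mathbb EF(\widehat w)-F(w^\star)=O(\log(2n)/\sqrt n)$.*

*Proof.* We follow Shamir and Zhang (2013), adding one auxiliary step as in the proof of Theorem 2. Let $e_t=\mathbb EF(w_t)-F(w^\star)$, and let $E_j$ be the average of the last $j$ of $e_1,\dots,e_{n+1}$.

Applying (1) to the last $j+1$ steps with $y=w_{n+1-j}$ gives $E_{j+1}\le e_{n+1-j}+\eta/2$. Hence
$$jE_j=(j+1)E_{j+1}-e_{n+1-j}\le jE_{j+1}+\eta/2.$$
It follows that $E_j\le E_{n+1}+\frac\eta2(1+\log n)$ for every $j$. By (1), $E_{n+1}=O(1/\sqrt n)$, and convexity of $F$ finishes the proof. ∎
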